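# An $n^{-2}$ Threshold for Over-smoothing in Attention-Only BERT with Unshared Attention and Scalar Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi et al. (2022) bound over-smoothing in BERT in terms of the standard deviation $\sigma$ in layer normalization and a spectral parameter $\lambda$ of the attention graph. We ask how far their condition can be weakened if only almost every input has to over-smooth. We study one head, value matrix $sI$ with $0<s\le 1/2$, and no feed-forward layer. Their condition then reads $\sigma>1+s\sqrt\lambda$.

For input-independent doubly stochastic attention, in fixed dimension $d\ge3$ and with a large even number $n$ of tokens, there are two regimes. If $\lambda\le c/n^2$, the condition can be removed. If $C/n^2\le\lambda<1$, its threshold cannot be lowered at all: a periodic sequence of symmetric attention matrices keeps the tokens of an open set of inputs apart forever. When the attention rows are also within $n^{-2/3}$ of uniform in $\ell_1$, the transition is at $\sqrt\lambda=(1+o(1))\log(1+s)/(2sn)$.

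## 1 Introduction

Token representations in deep Transformers tend to become similar (Dong et al., 2021). Shi et al. (2022) analyze this over-smoothing by viewing self-attention as a weighted graph. They prove that a block moves the tokens closer together whenever layer normalization divides by a large enough standard deviation. Their bound allows a different graph at every layer. They also observe that the upper layers of BERT have similar attention matrices, which can be shared at little cost.

For a shared symmetric matrix, much more is known. In dimension at least three, every fixed point with unequal tokens is unstable, whatever the standard deviation (Markdahl et al., 2018; Thunberg and Sidorenko, 2026). One might therefore expect that the condition of Shi et al. is needed only for exceptional inputs, at least when every attention matrix is symmetric and close to uniform.

We show that this is false for unshared attention, and we find how close to uniform the attention must be. The mechanism is volume. Uniform attention expands a few directions at a constant rate, and this is what breaks up a spread-out configuration. A perturbation of size $\rho$ can contract almost all other directions at a rate of order $\rho$. Once $\rho$ exceeds a multiple of $1/n$, the total volume can shrink. Changing the attention from layer to layer then redistributes that contraction over every direction.

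We make three contributions, all for the single-head block of Section 2.1 and large $n$.

(*i*) We prove that almost every input over-smooths when the attention is within $c/n$ of uniform in operator norm and the query-key matrices have norm at most $c/n$. The attention may be directed and may change with the layer (Theorem 3).

(*ii*) For $d\ge3$ and even $n$, we construct symmetric, input-independent attention at the same scale that stably prevents over-smoothing (Theorem 6).

(*iii*) In that setting we obtain the order of the threshold, its exact constant under a condition on the rows, and the optimality of the bound of Shi et al. above it (Corollary 7).

## 2 Related Work

### 2.1 Transformer Block and Self-Attention

Layer normalization of width $d+1$, with unit gain and zero bias, places each token on a sphere that we identify with $\mathbb S^{d-1}$. Let $X\in(\mathbb S^{d-1})^n$ have rows $x_i$ and mean $m$. Fix $s\in(0,1/2]$. With one head, value-output matrix $sI$ and a zero feed-forward layer, block $l$ is the map $F_l:X\mapsto X'$ given by

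$$x_i'=\frac{x_i+s(AX)_i}{\sigma_i},\qquad \sigma_i=|x_i+s(AX)_i|,\qquad A=A_l(X)=\operatorname{softmax}(\Gamma_l+XB_lX^\top).\tag{1}$$

Here $\sigma_i$ is the standard deviation seen by layer normalization, $B_l$ is the query-key matrix, and $\Gamma_l$ contains input-independent positional logits. Ordinary attention has $\Gamma_l=0$. Taking $B_l=0$ gives any prescribed positive stochastic matrix.

Let $J=\mathbf 1\mathbf 1^\top/n$. With suprema over all layers and states, define

$$\rho=\sup\|A-J\|_2,\qquad \tau=\sup\max_i\sum_j|a_{ij}-1/n|,\qquad \beta=\sup\|B_l\|_2 .$$

Always $\tau\le\rho\sqrt n$. The parameter of Shi et al. is $\lambda=\sup\|(I-J)A\|_2^2$, which equals $\rho^2$ for doubly stochastic attention.

### 2.2 Over-smoothing

Almost-everywhere collapse is known for a fixed scalar query-key matrix in continuous time (Geshkovski et al., 2023; Polyanskiy et al., 2025), and for fixed undirected expanders on the circle (Abdalla et al., 2022). These proofs use a gradient structure. Wu et al. (2024) allow layer-dependent attention, but their collapse theorem with layer normalization concerns inputs in an open hemisphere.

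The closest results concern (1) with one shared matrix. Thunberg and Sidorenko (2026) prove that, for symmetric weights and $d\ge3$, only a null set of inputs converges to a fixed point with unequal tokens. Sidorenko and Thunberg (2026) construct attracting rotations for directed weights when $d=2,3$, and ask which conditions on directed weights ensure almost-global consensus. Theorem 3 gives such a condition. Theorem 6 gives attractors in every dimension $d\ge3$, using unshared weights that are undirected and nearly uniform.

We borrow several ideas. Proving almost-global convergence by volume expansion goes back to Rantzer (2001). Mixing Lyapunov exponents by small perturbations goes back to Millionshchikov and Mañé, and we use the theorem of Bonatti, Gourmelon and Vivier (2006). Our semigroup arguments are in the spirit of Jakubczyk and Sontag (1990) and San Martin and Tonelli (1995).

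## 3 Is a Large Standard Deviation Needed?

**Definition 1.** Let $\mathcal M$ be the space of matrices with equal rows, so that $d_{\mathcal M}(X)^2=\|(I-J)X\|_F^2=n(1-|m|^2)$. An input *over-smooths* if $d_{\mathcal M}(X_l)\to0$. "Almost every" refers to surface measure on $(\mathbb S^{d-1})^n$.

For block (1), the estimate of Shi et al. is

$$d_{\mathcal M}(X')\le\frac{1+s\sqrt\lambda}{\min_i\sigma_i}\,d_{\mathcal M}(X).\tag{2}$$

To obtain it for row-wise normalization $N(z)=z/|z|$, combine their Lemma 1 with $d_{\mathcal M}(X)^2=\frac1{2n}\sum_{i,j}|x_i-x_j|^2$ and

$$|N(z)-N(w)|\le|z-w|/\sqrt{|z||w|}.\tag{3}$$

So a uniform lower bound on the $\sigma_i$ that exceeds $1+s\sqrt\lambda$ forces over-smoothing. In their experiments, Shi et al. neglect $s$ and compare the standard deviation with $1$. We ask whether any threshold below $1+s\sqrt\lambda$ is valid for almost every input. The answer involves

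$$\kappa=\frac{\log(1+s)}{2s}\in(0,1/2).$$

## 4 Relationship between Self-Attention and Volume

We first show that a block with nearly uniform attention expands volume where the token mean is small. Here and in Appendix A, constants depend only on $s$, and $o(1)$ refers to $n\to\infty$, uniformly in $d\ge2$.

**Lemma 1.** If $\beta\le1/8$, every $F_l$ is a diffeomorphism. If also $\rho+6\beta\le1/n$ and $|m|\le n^{-1/2}$, then

$$\log|\det DF_l(X)|\ge(d-1)\big[\log(1+s)-2sn(\rho+6\beta)-3n|m|^2-o(1)\big].$$

A larger mean needs a separate argument, because unbalanced antipodal configurations can contract volume.

**Lemma 2.** There is $K=K(s)$ such that, for large $n$ and $\rho+6\beta\le1/n$, almost every input with $\limsup_l|m_l|\ge K\tau+n^{-3/5}$ over-smooths exponentially fast.

Together these give the following theorem.

**Theorem 3.** There is $C_0=C_0(s)$ with the following property. Let $\varepsilon>0$, $n\ge n_0(s,\varepsilon)$ and $d\ge2$. If the blocks (1) satisfy

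$$n\rho+C_0\,n(\tau^2+\beta)\le\kappa-\varepsilon,$$

then almost every input over-smooths exponentially fast.

The proofs are in Appendix A.

**Remark.** Since $n\tau^2\le n^2\rho^2$, it suffices that $\rho+\beta\le c(s)/n$. For ordinary attention we have $\rho,\tau\le e^{2\beta}-1$. The theorem therefore covers every sequence of query-key matrices, symmetric or not, of norm at most $c'(s)/n$.

## 5 Preventing Over-smoothing

### 5.1 Construction

Let $d\ge3$, let $n$ be large and even, and fix $r\in[(\kappa+\varepsilon)/n,1)$ and $\eta>0$.

**Tokens.** Let $\mathcal Y=\{\pm e_j,\ (\pm e_j\pm e_k)/\sqrt2:j\ne k\}$. Build $X^*$ from four copies of $\mathcal Y$, some copies of $\{\pm e_j\}$, and some copies of a regular simplex together with its negative. The last two sets contribute $2d$ and $2d+2$ tokens, so every large even $n$ can be reached. The configuration is antipodally symmetric, and its second moment $\Sigma=\frac1n\sum_ix_ix_i^\top$ equals $I/d$.

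Equal tokens form a *class*. There are $q\le2d^2+2d+2$ classes, and $\Pi$ denotes averaging within classes.

Choose a unit vector $e$ orthogonal to no token. For $\gamma\in(0,1]$, put $W_\gamma=ee^\top+\gamma(I-ee^\top)$, and let $X^\gamma$ have rows $N(W_\gamma x_i^*)$. Each $X^\gamma$ has mean zero, rank $d$ and the same classes as $X^1=X^*$. Its second moment tends to $ee^\top$ as $\gamma\to0$.

**Attention.** We use the matrices

$$A(E)=(1-r)J+rI+\frac{1+sr}{s}E,\qquad A^\circ=(1-r)J+r\Pi-r^\circ(I-\Pi),$$

where $r^\circ=(1-r)\kappa/n$, and $E$ is symmetric with $E\mathbf 1=0$ and $\|E\|_2<\delta$. For small $\delta$, all of them are positive, symmetric and doubly stochastic, with $\rho\le r+\eta$ and $\tau\le4r+\eta$. The matrix $A^\circ$ contracts volume, and the matrices $A(E)$ redistribute the contraction.

**Loops.** These blocks preserve rank and commute with the action of $O(d)$ on the tokens. They therefore act on the manifold $\Omega$ of rank-$d$ configurations modulo $O(d)$. Let $D=\dim\Omega$.

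**Definition 2.** A *loop* is a finite sequence of these blocks that returns $[X^*]\in\Omega$ to itself, with $m=0$ and all $\sigma_i=1+sr$ at every step. Let $S\subset GL(T_{[X^*]}\Omega)$ be the semigroup of Jacobians of loops.

### 5.2 Theoretical Analysis

We need a loop whose Jacobian has spectral radius below one. The next two lemmas hold for even $n\ge n_1(s,d,\varepsilon)$ and every small $\delta>0$.

**Lemma 4.** The interior of $S$ contains a matrix with $|\det|<1$.

**Lemma 5.** For each $1\le k<D$, the interior of $S$ contains a matrix whose $k$-th and $(k+1)$-st largest eigenvalue moduli are equal.

These lemmas let us equalize all the moduli while keeping the determinant small.

**Theorem 6.** Let $s\in(0,1/2]$, $d\ge3$, $\varepsilon>0$, and let $n\ge n_1(s,d,\varepsilon)$ be even. Let $r\in[(\kappa+\varepsilon)/n,1)$ and $\eta>0$. There is a periodic sequence of input-independent, positive, symmetric, doubly stochastic attention matrices, with $\rho\le r+\eta$ and $\tau\le4r+\eta$, such that on a nonempty open set of inputs the blocks (1) satisfy

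$$|m_l|\le\eta\quad\text{and}\quad|\sigma_{l,i}-(1+sr)|\le\eta\quad\text{for all }l,i,\qquad\text{and}\qquad m_l\to0 .$$

The proofs are in Appendix B. On this open set, $d_{\mathcal M}(X_l)$ tends to its largest possible value $\sqrt n$. The token-wise cosine similarity tends to its smallest possible value $-1/(n-1)$.

**Corollary 7.** Fix $s\in(0,1/2]$ and $d\ge3$. Consider blocks (1) with input-independent doubly stochastic attention, and let $n\to\infty$ through even values. Let $\lambda_n^*$ be the infimum of $\lambda$ over attention sequences for which a set of inputs of positive measure fails to over-smooth.

1. We have $c(s)/n^2\le\lambda_n^*\le(\kappa^2+o(1))/n^2$.
2. Among sequences with $\tau\le n^{-2/3}$, the infimum is $(\kappa^2+o(1))/n^2$.
3. Let $n\ge n_1(s,d,\varepsilon)$, $(\kappa+\varepsilon)^2/n^2<\bar\lambda<1$ and $\bar\sigma<1+s\sqrt{\bar\lambda}$. For some sequence with $\lambda\le\bar\lambda$, a nonempty open set of inputs has all $\sigma_{l,i}\ge\bar\sigma$ and does not over-smooth.

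*Proof.* The lower bounds are Theorem 3 with $\beta=0$. The upper bounds are Theorem 6 with $r=(\kappa+\varepsilon)/n$ and $\eta=\varepsilon/n$. For part 3, take $r$ just below $\sqrt{\bar\lambda}$ and $\eta$ small. ∎

### 5.3 Unshared Attention vs Shared Attention

When $r$ and $\eta$ are $O(1/n)$, each matrix in Theorem 6 has $\|A_l-J\|_F=O(n^{-1/2})$. Any two of them, once flattened, have cosine similarity $1-O(1/n)$. If any one of them is shared by all layers, every fixed point with unequal tokens is unstable (Thunberg and Sidorenko, 2026). Used in sequence, they make a maximally spread orbit attracting. High similarity between attention matrices therefore does not ensure that sharing preserves stability at large depth.

## 6 Conclusion

For block (1) with input-independent doubly stochastic attention, the standard deviation condition of Shi et al. is unnecessary for almost every input when $\lambda$ is a small multiple of $n^{-2}$. It is optimal once $\lambda$ exceeds a larger multiple.

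The construction is an existence result. It uses positional attention and an even number $n\ge8d^2$ of tokens, and it gives no bound on the period or on the size of the basin. We do not claim that trained models behave this way. Without a condition on $\tau$, the exact constant remains open.

## References

- P. Abdalla, A. Bandeira, M. Kassabov, V. Souza, S. Strogatz, A. Townsend. Expander graphs are globally synchronizing. arXiv:2210.12788, 2022.
- J. Bochi, C. Bonatti. Perturbation of the Lyapunov spectra of periodic orbits. arXiv:1004.5029, 2010.
- C. Bonatti, N. Gourmelon, T. Vivier. Perturbations of the derivative along periodic orbits. *Ergodic Theory Dynam. Systems* 26, 1307–1337, 2006.
- Y. Dong, J.-B. Cordonnier, A. Loukas. Attention is not all you need. ICML, 2021.
- B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. A mathematical perspective on Transformers. arXiv:2312.10794, 2023.
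- B. Jakubczyk, E. Sontag. Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. *SIAM J. Control Optim.*, 1990.
- J. Markdahl, J. Thunberg, J. Gonçalves. Almost global consensus on the $n$-sphere. *IEEE Trans. Automat. Control*, 2018.
- Y. Polyanskiy, P. Rigollet, A. Yao. Synchronization of mean-field models on the circle. arXiv:2507.22857, 2025.
- A. Rantzer. A dual to Lyapunov's stability theorem. *Systems Control Lett.*, 2001.
- L. San Martin, P. Tonelli. Semigroup actions on homogeneous spaces. *Semigroup Forum*, 1995.
- H. Shi, J. Gao, H. Xu, X. Liang, Z. Li, L. Kong, S. Lee, J. Kwok. Revisiting over-smoothing in BERT from the perspective of graph. ICLR, 2022.
- G. Sidorenko, J. Thunberg. Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs. arXiv:2610.28341, 2026.
- J. Thunberg, G. Sidorenko. Projection-based discrete-time consensus on the unit sphere. arXiv:2601.11439, 2026.
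- X. Wu, A. Ajorlou, Y. Wang, S. Jegelka, A. Jadbabaie. On the role of attention masks and LayerNorm in Transformers. NeurIPS, 2024.

## Appendix A: Proofs for Section 4

Write $(AX)_i=m+f_i$. Then $|f_i|\le\tau$ and $\frac1n\sum_i|f_i|^2\le\rho^2$. Let $P_i=I-x_ix_i^\top$, let $P=\bigoplus_iP_i$ project onto the tangent space at $X$, and define $P'$ likewise at $X'$. The norm $\|v\|_\infty$ is the largest row norm of $v$.

A tangent vector $v$ changes logit $(i,j)$ at rate at most $\beta(|v_i|+|v_j|)$. Hence row $i$ of $(DA[v])X$ has norm at most $2\beta(|v_i|+\sum_ja_{ij}|v_j|)$. It follows that $\|Df\|_{\infty\to\infty}\le\tau+4\beta$, and that $\|Df\|_2\le\rho':=\rho+6\beta$ when $\rho\le1$.

### A.1 Proof of Lemma 1

The derivative is

$$DF\,v=\operatorname{diag}(\sigma_i)^{-1}P'(v+sJv+sDf\,v).$$

The angle $\theta_i$ between $x_i$ and $x_i'$ satisfies $\sin\theta_i\le s|(AX)_i|\le1/2$. Thus $|P_i'v_i|\ge\frac{\sqrt3}2|v_i|$, while

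$$s\|Jv+Df\,v\|_\infty\le s(1+4\beta)\|v\|_\infty\le\tfrac34\|v\|_\infty .$$

Looking at the largest row of $v$ shows that $DF$ is injective, as in Thunberg and Sidorenko (2026, Proposition 1). So $F$ is a covering map. It is homotopic to the identity by letting $s\to0$, so it has degree one and is a diffeomorphism.

Composing with $P$ cannot increase volume. On the tangent space at $X$, write $PP'(I+sJ+sDf)=H+R$, where

$$H=I+sPJP,\qquad R=-P(I-P')-sP(I-P')J+sPP'Df .$$

The nonzero eigenvalues of $PJP$ are those of $I-\frac1n\sum_ix_ix_i^\top$. They lie in $[0,1]$ and sum to $d-1$. Concavity of the logarithm gives $\log\det H\ge(d-1)\log(1+s)$.

Since $\sin\theta_i\le|m|+|f_i|$, we have $\|R\|_2=o(1)$. Bounding the three terms of $R$ in trace norm gives

$$\|R\|_*\le2n(|m|^2+\rho^2)+d(|m|+\tau)+sn(d-1)\rho'.$$

As $H\succeq I$, the power series of the logarithm yields $\log|\det(I+H^{-1}R)|\ge-\|R\|_*/(1-\|R\|_2)$.

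Finally, the root mean square of the $\sigma_i$ is at most

$$\sqrt{1+(2s+s^2)|m|^2}+s\rho\le1+|m|^2+s\rho .$$

So the factor $\operatorname{diag}(\sigma_i)^{-1}$ lowers the log-determinant by at most $(d-1)n(|m|^2+s\rho)$. Adding these estimates proves the lemma. ∎

### A.2 Proof of Lemma 2

For unit vectors $x,e$, for $a\in(0,1]$ and for $|u|\le1/2$,

$$\langle N(x+sae+su)-x,e\rangle\ge ca\,(1-\langle x,e\rangle^2)-C|u|^2/a.\tag{4}$$

To see this, let $\phi$ be the angle between $x$ and $e$. The case $u=0$ follows from $\frac{d}{dt}\langle N(x+te),e\rangle=\sin^2\phi/|x+te|^3$. The function $\langle N(\cdot),e\rangle$ has gradient of norm at most $4\sin\phi$ at $x+sae$, and bounded Hessian on $|z|\ge1/4$. So $u$ costs at most $C(|u|\sin\phi+|u|^2)$, and the AM-GM inequality gives (4).

Take a trajectory with $M=\limsup_l|m_l|\ge K\tau+n^{-3/5}$, where $K\ge8$. Put $\zeta=(nM)^{-2}$. Then $\rho^2\le\zeta M^2$ and $\zeta/M\le n^{-1/5}$.

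**Step 1: a majority forms a cluster.** Choose $l_0$ with $|m_{l_0}|\ge M(1-\zeta)$ and $|m_l|\le M(1+\zeta)$ for all $l\ge l_0$. At layer $l_0$, let $e=N(m_{l_0})$ and let $\phi_i$ be the angle between $x_i$ and $e$. Averaging (4) with $a=|m_{l_0}|$ and $u=f_i$ gives $\frac1n\sum_i\sin^2\phi_i\le C\zeta$.

Let $G=\{i:|x_i-e|\le1/4\}$. Outside $G$ we have $1+\cos\phi_i\le C\sin^2\phi_i$. Averaging $1+\cos\phi_i$ over all tokens therefore gives

$$2|G|/n-1\ge M-C\zeta>0.\tag{5}$$

**Step 2: the cluster persists.** Let $\Delta_l$ and $R_l$ be the maximum and the root mean square of $|x_{l,i}-x_{l,j}|$ over $i,j\in G$. At layer $l_0$ we have $\Delta_l\le1/2$ and $R_l\le C_1\sqrt\zeta$, for a constant $C_1\ge6$. We show by induction that both bounds persist.

Let $c_l$ be the direction of the mean over $G$. That mean has squared norm $1-R_l^2/2$, so (5) gives $\langle m_l,c_l\rangle\ge M-O(\zeta)$. Since $|m_l|\le M(1+\zeta)$, we get $|m_l-Mc_l|^2=O(M\zeta)=o(M^2)$. Hence, for every token and large $n$,

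$$(AX)_i=Mc_l+u_i,\qquad|u_i|\le2M/K.\tag{6}$$

For $i\in G$ we have $\langle x_i,c_l\rangle\ge7/8$, so $\sigma_i\ge1+sM/2$. By (3),

$$\Delta_{l+1}\le\frac{\Delta_l+2s\tau}{1+sM/2}\le\frac12,\qquad R_{l+1}\le\frac{R_l+2\sqrt2\,s\rho}{1+sM/2}\le C_1\sqrt\zeta .$$

**Step 3: every token approaches a pole.** By (6), $|x_i'-x_i|\le CM(|x_i-c_l|+1/K)$. Averaging over $G$ gives $|c_{l+1}-c_l|\le CM/K$ for large $n$. For any token, (4) and (6) now show that $p_l=\langle x_{l,i},c_l\rangle$ satisfies

$$p_{l+1}\ge p_l+cM(1-p_l^2)-CM/K.$$

Thus $p_l$ increases by at least $CM/K$ whenever $1-p_l^2\ge2C/(cK)$, and it never drops by more than $C/K$ in one step. It either stays within $O(1/K)$ of $-1$, or eventually stays within $O(1/K)$ of $1$.

Given $\eta_0>0$, a large enough $K$ therefore yields fixed signs $b_i\in\{\pm1\}$ with

$$|x_{l,i}-b_ic_l|\le\eta_0\quad\text{for all $i$ and all large }l.\tag{7}$$

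If the signs agree and $\eta_0$ is small, then all $\sigma_i\ge1+s/2$. Two rows of $AX$ differ by at most $\tau$ times the diameter of the tokens. By (3), the diameter shrinks at each layer by the factor $(1+s\tau)/(1+s/2)<1$.

**Step 4: mixed signs occur only on a null set.** Fix a nonconstant sign vector $b$. We may assume that its mean $\mu$ lies in $[0,1)$. At $(b_ic)_i$, the block with uniform attention has a fixed point, with derivative

$$(Lv)_i=\frac{v_i+s(Jv)_i}{1+s\mu b_i}.$$

As an operator on $\mathbb R^n$, $L$ is scalar on each of four complementary subspaces:

| Subspace | Eigenvalue |
|---|---|
| zero-sum vectors supported on $\{b_i=1\}$ | $1/(1+s\mu)$ |
| $\mathbb Rb$ | $1$ |
| zero-sum vectors supported on $\{b_i=-1\}$ | $1/(1-s\mu)$ |
| a second line of vectors constant on each sign class | $(1+s)/(1-s^2\mu^2)$ |

The four projections are bounded in $\|\cdot\|_\infty$ uniformly in $n$. Indeed, class averaging is bounded, and the remaining $2\times2$ block has bounded entries and eigenvalue gap at least $s$.

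Split $v\in\mathbb R^{n\times d}$ column by column as $v^u+v^c$. Here $v^u$ consists of the last component if $\mu\le1/2$, and of the last two otherwise. Let $\|v\|$ be the largest sup norm of the four components. For some $\Lambda\ge1$,

$$\|Lv^u\|\ge(\Lambda+s/2)\|v^u\|,\qquad\|Lv^c\|\le\Lambda\|v^c\|.$$

Let $\mathcal Z$ be the closed set of states at a fixed layer whose whole future satisfies (7) for some unit vectors $c_l$. Let $v_l$ be the difference of two trajectories from $\mathcal Z$. The matrix $bc_l^\top$ has no $u$-component, so $\|v_l^u\|\le C\eta_0$ at all times.

Suppose $v_l$ lies in the cone $\|v^u\|\ge\|v^c\|$. Then both states are within $O(\eta_0)$ of the same $bc_l^\top$. Each row of $v_l$ is a chord near $\pm c_l$, so it is orthogonal to $c_l$ up to relative error $O(\eta_0)$. Linearizing $N$ and using the bound on $Df$ gives

$$\|v_{l+1}-Lv_l\|\le C(\eta_0+\tau+\beta)\|v_l\|\le\tfrac s8\|v_l\|,$$

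for small $\eta_0=\eta_0(s)$ and large $n$. The difference then stays in the cone, and $\|v^u\|$ grows by a factor of at least $1+3s/8$ at every layer. This contradicts $\|v_l^u\|\le C\eta_0$ unless $v_l=0$.

So no two distinct points of $\mathcal Z$ differ by a vector in the cone. At each point of $\mathcal Z$, however, the interior of the cone contains a tangent vector. To find one, multiply the last eigenvector of $L$ by a vector orthogonal to $c_l$, and project onto the tangent space. Hence $\mathcal Z$ has no Lebesgue density points and is null.

Pulling back by the diffeomorphisms $F_l$, and taking the union over signs and starting layers, completes the proof. ∎

### A.3 Proof of Theorem 3

Take $C_0=\max(6,3K^2/s)$ and $M_0=K\tau+n^{-3/5}$. The hypothesis gives $\rho+6\beta\le1/n$ and $nM_0^2\le2K^2n\tau^2+o(1)<1$.

By Lemma 2, it remains to treat trajectories with $|m_l|\le M_0$ from some layer $l_0$ on. Along them, Lemma 1 gives

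$$\log|\det DF_l|\ge(d-1)\big[2s(\kappa-n\rho-C_0n(\tau^2+\beta))-o(1)\big]\ge s\varepsilon .$$

The blocks are injective. So the set of such states at layer $l_0$ has its volume multiplied by at least $e^{s\varepsilon j}$ after $j$ layers. The total volume is finite, so this set is null. Pulling back and taking the union over $l_0$ finishes the proof. ∎

## Appendix B: Proofs for Section 5

Put $t=s(1-r)/(1+sr)$, so that

$$X+sA(E)X=(1+sr)(X+tJX+EX).$$

All Jacobians below are invertible by Lemma 1.

### B.1 Moving and stationary blocks

**Moving.** Let $X,Y$ be nearby configurations of rank $d$ and mean zero. By polar decomposition, some $R\in O(d)$ near $I$ makes $X^\top YR$ symmetric. Put $W=YR-X$, $X^+=(X^\top X)^{-1}X^\top$ and

$$E=WX^++(WX^+)^\top-(X^+)^\top X^\top WX^+ .$$

Then $E$ is small and symmetric, $E\mathbf 1=0$ and $EX=W$. So $A(E)$ sends $[X]$ to $[Y]$, with all $\sigma_i=1+sr$. Finitely many such blocks take $[X^*]$ to any $[X^\gamma]$ and back.

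**Staying.** At $X=X^\gamma$, identify $T_{[X]}\Omega$ with the space $V$ of tangent vectors orthogonal to the infinitesimal rotations. For $f\in\mathbb R^n$, define $\iota_fw=(f_iP_iw)_i$. Its adjoint is $\iota_f^*v=\sum_if_iv_i$.

Let $Z=\{f:f^\top\mathbf 1=0,\ f^\top X=0\}$. If the range of $E$ lies in $Z$, then $A(E)$ fixes $X$. Its Jacobian on $V$ is the symmetric positive definite operator

$$T(E)=I+\tfrac tn\,\iota_{\mathbf 1}\iota_{\mathbf 1}^*+\Phi(E),$$

where $\Phi$ is linear and $\Phi(fg^\top)=\iota_f\iota_g^*$.

Write $V=V_{\rm int}\oplus V_{\rm cl}$, where the first summand has zero sum on each class and the second is constant on classes. Split $V_{\rm cl}=V_{\rm mean}\oplus V_0$ orthogonally, with $V_{\rm mean}=\operatorname{range}\iota_{\mathbf 1}$. If $\nu_1\ge\dots\ge\nu_d$ are the eigenvalues of $\Sigma$, then $T(0)$ has eigenvalues $1+t(1-\nu_j)$ on $V_{\rm mean}$. It is the identity on $V_0\oplus V_{\rm int}$.

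Let $U\subset Z$ consist of the vectors with zero sum on each class. If the range of $E$ lies in $U$, then $\Phi(E)$ vanishes on $V_{\rm cl}$.

**Fact (a).** *If $v\in V_{\rm cl}$ and $\iota_f^*v=0$ for every class-constant $f\in Z$, then $v=0$.*

The columns of $v$ lie in the span of $\mathbf 1$ and the columns of $X$, so $v_i=w+Hx_i$. Tangency at $\pm x_i$ gives $\langle w,x_i\rangle=0$ and $x_i^\top Hx_i=0$. The matrices $yy^\top$, $y\in\mathcal Y$, span the symmetric matrices, and so do the $x_ix_i^\top$. Hence $w=0$ and $H$ is antisymmetric. So $v$ is an infinitesimal rotation, and therefore zero.

**Fact (b).** *At $X^*$, the operators $\Phi(E)$ with $E$ symmetric and $\operatorname{range}E\subset U$ generate the Lie algebra $\mathfrak{gl}(V_{\rm int})$.*

Choose an orthonormal basis $(u_a)$ of $U$, with each $u_a$ supported on one class, at position $y_a$. The maps $\iota_{u_a}$ identify $V_{\rm int}$ with $\bigoplus_ay_a^\perp$, and $\Phi(u_au_a^\top)$ projects onto summand $a$. Bracketing this projection with $\Phi(u_au_b^\top+u_bu_a^\top)$ isolates the $(a,b)$ block $P_{y_a}P_{y_b}$.

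For distinct $a,b,c$, the bracket of an $(a,c)$ block with a $(c,b)$ block is their product. Each $y\in\mathcal Y$ carries at least three basis vectors, so intermediate indices can avoid $a$ and $b$. We thus obtain the $(a,b)$ block $P_{y_a}HP_{y_b}$ for every $H$ in the unital algebra generated by the $P_y$, $y\in\mathcal Y$.

That algebra contains $e_je_j^\top$ and $(e_j+e_k)(e_j+e_k)^\top$, so it contains every matrix. Hence all off-diagonal blocks occur. They generate $\mathfrak{sl}(V_{\rm int})$, and the projections supply the trace.

### B.2 Proof of Lemma 4

**Interior.** Work at $X^*$. Let $Y_j$ be the Zariski closure in $GL(V)$ of the set of products of $j$ operators $T(E)$. That set is a polynomial image of an open subset of a vector space, so $Y_j$ is irreducible. Also $T(E)Y_j\subset Y_{j+1}$.

Choose $j$ with $\dim Y_j=\dim Y_{j+1}$. Then $T(E)Y_j=Y_{j+1}$ for every $E$. The closed group $\{g:gY_j=Y_j\}$ therefore contains all $T(0)^{-1}T(E)$, and its Lie algebra $\mathfrak g$ contains all $T(0)^{-1}\Phi(E)$.

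By Fact (b), $\mathfrak g\supset\mathfrak{gl}(V_{\rm int})$. Take $u\in U$, a class-constant $f\in Z$, and $E=fu^\top+uf^\top$. Bracketing with the projection onto $V_{\rm int}$ shows that $\mathfrak g$ contains both $\iota_u\iota_f^*$ and $T(0)^{-1}\iota_f\iota_u^*$.

By Fact (a), the former maps have no common kernel in $V_{\rm cl}$, and the ranges of the latter span $V_{\rm cl}$. Brackets with $\mathfrak{gl}(V_{\rm int})$ then give all maps $V_{\rm cl}\to V_{\rm int}$ and all maps $V_{\rm int}\to V_{\rm cl}$. Their brackets give the rest, so $\mathfrak g=\mathfrak{gl}(V)$.

Thus $Y_j$ has full dimension. A semialgebraic set has the same dimension as its Zariski closure, so $S$ has nonempty interior.

**Determinant.** The matrix $A^\circ$ fixes $X^\gamma$, with all $\sigma_i=1+sr$. Its Jacobian is $T(0)$ on $V_{\rm cl}$, and the scalar $(1-sr^\circ)/(1+sr)$ on $V_{\rm int}$, which has dimension $(n-q)(d-1)$. As $\gamma\to0$, we have $\det T(0)\to(1+t)^{d-1}$. The limiting log-determinant, divided by $d-1$, is therefore at most

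$$\log(1+s)-(n-q)\big[\log(1+sr)+s(1-r)\kappa/n\big].$$

The bracket increases with $r$. At $r=(\kappa+\varepsilon)/n$, the whole expression equals $-s\varepsilon+O(q/n)$, which is negative for large $n$.

Fix a small $\gamma$, move to $X^\gamma$, apply $A^\circ$ many times, and return. This gives elements of $S$ with arbitrarily small determinant. Multiplying one of them by an interior element proves the lemma. ∎

### B.3 Proof of Lemma 5

Let $\mathcal K_k$ be the closure of $\{c\,\Lambda^kg:c>0,\ g\in S\}$, where $\Lambda^k$ denotes the exterior power. Call a two-dimensional subspace $\mathcal L\subset\Lambda^kV$ a *pencil* if each of its lines is the range of a rank-one operator in $\mathcal K_k$.

**A pencil suffices.** Suppose that a pencil exists, and that every interior element $g$ of $S$ has a modulus gap at $k$. Then $\Lambda^kg$ has a unique eigenvalue $\chi(g)$ of largest modulus. It is real, nonzero and continuous in $g$.

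Fix an open ball $\mathcal B\subset S$. For $h,h'\in S$, the sign of $\chi(ghg'h')$ is constant over $g,g'\in\mathcal B$. Let positive multiples of $\Lambda^kh$ and $\Lambda^kh'$ tend to rank-one operators $\xi\otimes\varphi$ and $\xi'\otimes\varphi'$. Writing $g\xi$ for $(\Lambda^kg)\xi$, the limiting product has rank at most one and trace

$$\varphi'(g\xi)\,\varphi(g'\xi').$$

This trace therefore cannot take both signs on $\mathcal B\times\mathcal B$.

The representation $\Lambda^kV$ is irreducible, so neither polynomial factor vanishes identically on $\mathcal B$. Fix $\xi'\otimes\varphi'$. For each nonzero $\xi\in\mathcal L$, the function $g\mapsto\varphi'(g\xi)$ is then nonzero and does not change sign on $\mathcal B$. So the linear functional $\xi\mapsto\int_{\mathcal B}\varphi'(g\xi)\,dg$ is injective on the plane $\mathcal L$, which is impossible.

It remains to construct a pencil for each $k$. If $T(E)$ has a gap at $k$, the normalized powers of $\Lambda^kT(E)$ converge to the orthogonal projection onto the wedge of its top $k$ eigenvectors. Limits of such projections again have rank one.

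**Case $k<d$.** Work at $X^*$, where $V_{\rm mean}$ is the top eigenspace of $T(0)$. Let $w_1,\dots,w_d$ be any orthonormal basis. Since $d\ge3$, there is a traceless symmetric $Q$ with these eigenvectors and strictly decreasing absolute eigenvalues.

Choose a class-constant $f$, equal on antipodal classes, with $\sum_if_ix_ix_i^\top=Q$. Then $f\in Z$ and $\iota_f^*\iota_{\mathbf 1}=-Q$. So the compression of $\Phi(ff^\top)$ to $V_{\rm mean}$ is a positive multiple of $Q^2$.

By first-order perturbation theory, $T(\theta ff^\top)$ has a gap at $k$ for small $\theta>0$. Its top $k$-space tends to $\iota_{\mathbf 1}\operatorname{span}(w_1,\dots,w_k)$ as $\theta\to0$. Rotating $w_k$ and $w_{k+1}$ in their plane gives a pencil.

**Case $k=d$.** Work at $X^\gamma$, with $\gamma$ so small that $\nu_1>1/2$ and $\theta=t(1-\nu_1)\in(0,\delta)$. Let $\xi_0\in V_{\rm mean}$ be a unit eigenvector of $T(0)$ for $1+\theta$.

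By Fact (a), there are a class-constant $f\in Z$ and a unit $u\in U$, supported on one class, with $\xi_1=\iota_u\iota_f^*\xi_0\ne0$. The operator $T(\theta uu^\top)$ has exactly $d-1$ eigenvalues above $1+\theta$. Its eigenspace for $1+\theta$ is $\mathbb R\xi_0\oplus\operatorname{range}\iota_u$.

Perturb $\theta uu^\top$ in the direction $a\,uu^\top+b(fu^\top+uf^\top)$. The compression of the perturbation to that eigenspace is

$$a\,\iota_u\iota_u^*+b(\xi_0\xi_1^\top+\xi_1\xi_0^\top).$$

For $b\ne0$, its top eigenvalue is simple. As $a$ and $b$ vary, its top eigenvector runs through every direction of $\operatorname{span}(\xi_0,\xi_1)$ except the two axes, which are obtained as limits.

Wedge these vectors with the top $d-1$ eigenvectors. Composing with the Jacobians of the moves from $X^*$ to $X^\gamma$ and back gives a pencil.

**Case $d<k<D$.** Work at $X^*$, using only $E$ with range in $U$. Products of the operators $I+\Phi(E)$ approximate every $\exp\Phi(E)$. By Fact (b), they therefore approximate every $H\in GL^+(V_{\rm int})$.

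Appending blocks with $E=0$ expands $V_{\rm mean}$ without limit and changes nothing else. Let $\omega$ span $\Lambda^dV_{\rm mean}$. Then $\mathcal K_k$ contains the operator

$$\omega\wedge\xi\ \mapsto\ \omega\wedge\Lambda^{k-d}(I_{V_0}\oplus H)\,\xi,\qquad\xi\in\Lambda^{k-d}(V_0\oplus V_{\rm int}),$$

extended by zero on the orthogonal complement. For large $n$ we have $\dim V_0<\dim V_{\rm int}$.

- If $k-d<\dim V_{\rm int}$, take any subspace $W\subset V_{\rm int}$ of dimension $k-d$, and $H=jI_W\oplus I_{W^\perp}$.
- Otherwise take any $W\subset V_{\rm int}$ of dimension $k-d-\dim V_0$, and $H=I_W\oplus j^{-1}I_{W^\perp}$.

As $j\to\infty$, the normalized operators converge to the rank-one projection onto the wedge of $V_{\rm mean}\oplus W$, respectively of $V_{\rm cl}\oplus W$. In both cases $W$ is a nonzero proper subspace of $V_{\rm int}$. Rotating one of its basis vectors toward $W^\perp$ gives a pencil. ∎

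### B.4 Proof of Theorem 6

Consider a periodic sequence in $GL(D,\mathbb R)$. An *$\ell$-dominated splitting* is an invariant periodic family of nontrivial splittings $W_i^-\oplus W_i^+$ with the following property. Every product of $\ell$ consecutive matrices has norm on $W^-$ less than half of its least expansion on $W^+$.

We use the following theorem of Bonatti, Gourmelon and Vivier (2006); see also Bochi and Bonatti (2010).

> For all $D$, $K$ and $\alpha>0$ there are $\ell$ and $j_0$ with the following property. Suppose that a periodic sequence in $GL(D,\mathbb R)$ has period at least $j_0$, that its terms and their inverses have norm at most $K$, and that it has no $\ell$-dominated splitting. Then each term can be changed by less than $\alpha$ so that all eigenvalues of the product over one period have the same modulus.

Take $g_0$ from Lemma 4 and $g_1,\dots,g_{D-1}$ from Lemma 5. Choose $\alpha$ so that the closed $\alpha$-balls around these matrices lie in $S$, and so that $|\det|\le a<1$ on the ball around $g_0$. Let $b$ bound $|\det|$ on the other balls, and fix an integer $p$ with $a^pb^{D-1}<1$.

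Form the periodic sequence consisting of $j$ copies of each of $g_1,\dots,g_{D-1}$, followed by $pj$ copies of $g_0$. Here $j$ is a large multiple of $\ell$.

Suppose this sequence had an $\ell$-dominated splitting with $\dim W^+=k$. By the min-max principle, the $(k+1)$-st singular value of $g_k^j$ would be at most $2^{-j/\ell}$ times the $k$-th. But the $j$-th root of their ratio tends to $1$, by Lemma 5 and Gelfand's formula for the exterior powers of $g_k$. So for large $j$ no such splitting exists.

The quoted theorem now gives a product $g\in S$ whose eigenvalues all have the same modulus, and

$$|\det g|\le(a^pb^{D-1})^j<1 .$$

Its spectral radius is therefore below one.

Repeat a loop with Jacobian $g$ periodically. Then $[X^*]$ is an asymptotically stable fixed point of the period map on $\Omega$. The functions $|m|$ and $\sigma_i$ are continuous on $\Omega$, and they equal $0$ and $1+sr$ along the loop. The preimage of a small enough neighborhood of $[X^*]$ is the required open set of inputs. ∎
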